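# On Monotone Bias, Stein's Paradox and the Admissibility of Double Machine Learning Estimators at Unknown Nuisance Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Mukherjee and Robins (2026) show that, under structure-agnostic (SA) models, the double machine learning (DML) estimator of a scalar functional with monotone bias is asymptotically inadmissible. We study how far this extends, allowing vector functionals, where Stein's paradox offers a second route to inadmissibility. We call DML *inadmissible at unknown rates* if one competitor is asymptotically never worse on every SA model shrinking to a fixed pilot, and removes a nonvanishing fraction of the mean squared error somewhere in one of them.

For quadratic functionals with full-rank gradient in the Gaussian sequence model, we characterize this property. DML is admissible if and only if its unbiased contrasts span at most two dimensions and the Hessian of every other contrast has essential spectrum of both signs.

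We then consider smooth, nondegenerate integral functionals of the conditional law of a finitely valued response, with unknown covariate density. Away from the positivity bounds of the model, no gain is possible unless some nonzero contrast has a bias that never changes sign. This holds in every fixed dimension, so Stein's paradox disappears. In particular, DML is admissible in this sense for any number of expected conditional covariances or average treatment effects with binary responses.

Finally, in a Gaussian analogue with $p$ targets and squared radii $r,s$, we compute the worst-case relative loss that shrinkage must incur. For fixed $p\ge3$, a fixed gain below $1-2/p$ at the pilot costs exactly order $(nrs)^{p/2}$ as $nrs\to0$. When $p$ and $nrs/p$ diverge, we find the exact trade-off under Gaussian priors. Matching the James–Stein gain then forces the mean squared error to be $4/3$ times that of DML at some law.

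## 1 Introduction

Observational studies in epidemiology and economics usually report several related quantities, such as the effects of one treatment on a list of outcomes. The target is then a smooth functional $\psi(P)\in\mathbb R^p$ of a law $P$ in a model $\mathcal P$ with an infinite-dimensional nuisance parameter $\theta$. The standard estimator is the DML estimator $\hat\psi_{1,n}$. It uses $n$ observations and the first-order influence function to correct a black-box pilot $\hat\theta$ (Chernozhukov et al., 2018).

Balakrishnan, Kennedy and Wasserman (2023) treat the pilot as fixed and study the structure-agnostic model
$$\mathcal P_{\rm SA}(\hat\theta,r_n)=\{P\in\mathcal P:\|\theta_j-\hat\theta_j\|^2\le r_{n,j},\ j=1,\dots,J\},$$
whose radii are unknown to the statistician. They prove that DML is rate-minimax for three functionals, and Jin and Syrgkanis (2025) do so for treatment effects. Better rates become possible with further information about the learners (Gu et al., 2026; Hu and Simchi-Levi, 2026). Setting all radii equal to a constant $R^*$ gives the assumption-lean model $\mathcal P_{\rm AL}$.

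Liu, Mukherjee and Robins (2026), henceforth LMR, show that DML can be dominated in their *monotone bias class*. In their examples the bias of DML has a known sign. A second-order estimator that does not use $r_n$ is asymptotically never worse, whatever $r_n$ is, and is better somewhere when $\prod_j r_{n,j}\gtrsim1/n$. They leave admissibility undecided for the expected conditional covariance (ECC) and the average treatment effect (ATE).

### Our Contribution

We ask whether the sign restriction is needed. For $p\ge3$ it would seem not to be, since Stein shrinkage dominates asymptotically unbiased normal estimators (James and Stein, 1961; Hansen, 2016). We show that this expectation fails when the radii are unknown.

Let $\mathsf{mse}_P(T)=E_P|T-\psi(P)|^2$, with $|\cdot|$ the Euclidean norm, and put
$$\Delta_n(T;P)=\frac{\mathsf{mse}_P(T)}{\mathsf{mse}_P(\hat\psi_{1,n})}-1,\qquad \mathsf{bias}_P=E_P\hat\psi_{1,n}-\psi(P).$$

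**Definition 1.** The *price* of $T$ on a model $\mathcal M$ is $\max\{0,\sup_{P\in\mathcal M}\Delta_n(T;P)\}$. A sequence $T_n$ is *safe* on models $\mathcal M_n$ if its price tends to zero. It *gains* along laws $P_n$ if $\liminf_n\Delta_n(T_n;P_n)<0$.

DML is *inadmissible at unknown rates* if a single sequence $T_n$ is safe on $\mathcal P_{\rm SA}(\hat\theta,r_n)$ for every $r_n\to0$, and gains along some sequence of laws with $\|\theta_n-\hat\theta\|\to0$. Otherwise it is *admissible at unknown rates*.

Safety is the first clause of LMR's definition. We require the gain not to vanish, because a negligible constant shift produces a vanishing gain at any given law where DML is biased. LMR's estimators achieve a nonvanishing gain.

Our lower bounds rest on the biases that the data cannot rule out.

**Definition 2.** Fix $n$. A vector $B$ is a *hidden bias* at $P$ in $\mathcal M$ if there are laws $P^{(k)}\in\mathcal M$ such that, as $k\to\infty$:

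1. the probability of every event of the sample converges to its probability under $P$;
2. the mean and covariance of $\hat\psi_{1,n}$ converge to those under $P$;
3. $\mathsf{bias}_{P^{(k)}}\to B$.

Given $P_n$ and $\eta\in\mathbb R^p$, let $P_{n,\eta}$ be the law under which the sample has density proportional to $\exp(\sqrt n\,\eta^\top\hat\psi_{1,n})$ relative to its law under $P_n$.

**Theorem 0.** *Fix $p$, constants $\rho,v>0$, and a subspace $V\subset\mathbb R^p$ of codimension at most two. Suppose that for every $R$, all large $n$ and all $|\eta|\le R$:*

1. *the covariance of $\sqrt n\,\hat\psi_{1,n}$ under $P_{n,\eta}$ has trace in $[1/v,v]$;*
2. *every $B\in V$ with $|B|\le\rho/\sqrt n$ is a hidden bias at $P_{n,\eta}$ in $\mathcal M_n$.*

*Then every $T_n$ that is safe on $\mathcal M_n$ satisfies*
$$\sqrt n\,E_{P_n}|T_n-\hat\psi_{1,n}|\to0\qquad\text{and}\qquad\liminf_n\Delta_n(T_n;P_n)\ge0.$$

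The actual bias at $P_n$ may be much larger than $n^{-1/2}$. A safe estimator must still agree with DML up to $o_P(n^{-1/2})$.

**Remark 1.** At a distance of $d$ standard errors from its target, James–Stein shrinkage moves the estimate by order $1/d$ and saves order $1/d^2$ in risk. A bias of $\rho$ standard errors in the direction of the move costs order $\rho/d$, which is eventually larger. Theorem 0 shows that no other estimator avoids this cost, however small $\rho$ is.

**Remark 2.** Integrating a risk inequality against a nearly flat weight is the method of Blyth (1951), Brown (1971) and Brown and Hwang (1982). For a scalar parameter without bias, the uniqueness conclusion goes back to Hájek (1972). Our undetectable perturbations are in the tradition of Ritov and Bickel (1990) and Robins and Ritov (1997). The use of semicontinuity for one-sided inference is due to Donoho (1988). Montiel Olea, Qiu and Stoye (2023) show, in treatment choice problems, that partial identification can make every rule admissible.

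*Proof of Theorem 0.* Write $E_\eta$ for expectation under $P_{n,\eta}$ and $\epsilon$ for the price of $T_n$. Put
$$g=\sqrt n(T_n-\hat\psi_{1,n}),\qquad Z_\eta=\sqrt n(\hat\psi_{1,n}-E_\eta\hat\psi_{1,n}),\qquad G(\eta)=E_\eta g.$$

*Step 1: a differential inequality.* Let $\beta/\sqrt n$ be a hidden bias at $P_{n,\eta}$, with laws $P^{(k)}$. Then $\psi(P^{(k)})\to E_\eta\hat\psi_{1,n}-\beta/\sqrt n$. In the inequality $\mathsf{mse}_{P^{(k)}}(T_n)\le(1+\epsilon)\mathsf{mse}_{P^{(k)}}(\hat\psi_{1,n})$, truncate the loss on the left, let $k\to\infty$, and remove the truncation. This gives $E_\eta|g+Z_\eta+\beta|^2\le(1+\epsilon)E_\eta|Z_\eta+\beta|^2$, that is,
$$E_\eta|g|^2+2E_\eta\langle g,Z_\eta\rangle+2\langle\beta,G(\eta)\rangle\le\epsilon\,(E_\eta|Z_\eta|^2+|\beta|^2).\tag{1}$$
The laws $P_{n,\eta}$ form an exponential family, so $G$ is smooth and $E_\eta\langle g,Z_\eta\rangle=\operatorname{div}G(\eta)$. Let $\Pi_V$ be the orthogonal projection onto $V$. Maximizing over $\beta\in V$ with $|\beta|\le\rho$ yields
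$$E_\eta|g|^2+2\operatorname{div}G+2\rho|\Pi_VG|\le\epsilon(v+\rho^2).\tag{2}$$

*Step 2: integration.* Write $\eta=(y,z)\in V\times V^\perp$. For $R\ge2$ let
$$u(\eta)=\min\{1,(R+1-|y|)_+\}\cdot\min\Big\{1,\Big(1-\frac{\log|z|}{\log R}\Big)_+\Big\},\qquad \pi=e^{-\rho|y|}u^2.$$
For large $n$, (2) holds on a neighborhood of the compact support of $\pi$. Multiply it by $\pi$ and integrate by parts. Since
$$\nabla\pi=-\rho\pi\,y/|y|+2e^{-\rho|y|}u\nabla u,$$
the contribution of the first term is absorbed by $2\rho\pi|\Pi_VG|$. That of the second is at most
$$4e^{-\rho|y|}u|G||\nabla u|\le\tfrac12\pi E_\eta|g|^2+8e^{-\rho|y|}|\nabla u|^2.$$
Therefore
$$\int\pi\,E_\eta|g|^2\,d\eta\le2\epsilon(v+\rho^2)\int\pi\,d\eta+16\int e^{-\rho|y|}|\nabla u|^2\,d\eta.\tag{3}$$
Because $\dim V^\perp\le2$, the last integral is $O(R^pe^{-\rho R}+1/\log R)$. Also $\pi\ge e^{-\rho}$ on the unit ball. Letting $n\to\infty$ and then $R\to\infty$ gives $\inf_{|\eta|\le1}E_\eta|g|^2\to0$.

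*Step 3: return to $P_n$.* By the first hypothesis, $\Lambda(\eta)=\log E_0e^{\eta^\top Z_0}\le v/2$ for $|\eta|\le1$. The likelihood ratio of $P_{n,0}$ to $P_{n,\eta}$ has second moment $e^{\Lambda(\eta)+\Lambda(-\eta)}$ under $P_{n,\eta}$. By Cauchy–Schwarz,
$$(E_0|g|)^2\le e^v\inf_{|\eta|\le1}E_\eta|g|^2,\tag{4}$$
which proves the first claim.

With $\beta_0=\sqrt n\,\mathsf{bias}_{P_n}$,
$$\Delta_n(T_n;P_n)=\frac{E_0\{|g|^2+2\langle g,Z_0\rangle\}+2\langle\beta_0,G(0)\rangle}{E_0|Z_0|^2+|\beta_0|^2}.$$
For any $K>0$ we have $|g|^2+2\langle g,Z_0\rangle\ge-2K|g|-|Z_0|^2\mathbb 1\{|Z_0|>K\}$. Hence
$$\Delta_n(T_n;P_n)\ge-(2Kv+\sqrt v)\,E_0|g|-v\,E_0\big[|Z_0|^2\mathbb 1\{|Z_0|>K\}\big].\tag{5}$$
By the bound on $\Lambda$, the last term vanishes as $K\to\infty$, uniformly in large $n$. This proves the second claim. ∎

## Notation and Organization

A contrast $c\in\mathbb R^p$ is *unbiased* if $c^\top\mathsf{bias}_P=0$ throughout $\mathcal P$. It is *one-signed* if $c^\top\mathsf{bias}_P$ does not take both positive and negative values. The unbiased contrasts form a subspace $N$. Estimators may be randomized. The pilot does not vary with $n$, and $p$ is fixed except in Theorem 2(ii).

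Section 2 gives the characterization and the exact prices in the Gaussian sequence model. Section 3 treats integral functionals, Section 4 treats the ECC and the ATE, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Quadratic Functionals in the Gaussian Sequence Model

We observe $Y_i=\theta_i+\varepsilon_i$, where $\theta\in\ell^2$ and the $\varepsilon_i$ are independent $\mathrm N(0,1/n)$. Consider
$$\psi(\hat\theta+h)=\psi(\hat\theta)+Lh+q(h),\qquad q_j(h)=\langle h,H_jh\rangle,$$
where $L:\ell^2\to\mathbb R^p$ is bounded with rank $p$ and each $H_j$ is bounded and self-adjoint. The DML estimator is $\psi(\hat\theta)+L(Y-\hat\theta)$. Its covariance is $LL^*/n$ and its bias is $-q(\theta-\hat\theta)$. Writing $H_c=\sum_jc_jH_j$, we have $N=\{c:H_c=0\}$.

By Weyl's criterion, $\lambda$ lies in the essential spectrum of $H_c$ if and only if $\|(H_c-\lambda)e_k\|\to0$ for some orthonormal sequence $e_k$.

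**Lemma 1.**

*(i) Suppose $e_k\to0$ weakly, $q(e_k)\to w$, and $P_{\theta+e_k}\in\mathcal M$ for large $k$. Then $-q(\theta-\hat\theta)-w$ is a hidden bias at $P_\theta$ in $\mathcal M$.*

*(ii) The set $\mathcal W$ of limits of $q(e_k)$, over weakly null sequences with $\limsup\|e_k\|\le1$, is a convex subset of $N^\perp$.*

Part (ii) is a version of the convexity of the joint essential numerical range (Li and Poon, 2009).

**Theorem 1.** *DML is admissible at unknown rates if and only if both of the following hold:*

*(a) for every $c\notin N$, the essential spectrum of $H_c$ contains a positive and a negative number;*

*(b) $\dim N\le2$.*

*If either fails, the dominating estimator can be chosen safe on $\mathcal P_{\rm AL}$, for any given $R^*$.*

LMR's example is $p=1$ and $H_1=I$, where (a) fails. It also fails for $\sum_{i\ge2}\theta_i^2-\theta_1^2$, although that bias takes both signs. In contrast, DML is admissible for $\sum_i(-1)^i\theta_i^2$ whenever $\hat\theta\ne0$. Condition (b) says that only exactly unbiased contrasts count toward Stein's three dimensions.

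### Specializing to Inner Products

We next quantify the price of shrinkage in a Gaussian analogue of $p$ conditional covariances. Split the parameter as $\theta=(\mu,a,b_1,\dots,b_p)\in\mathbb R^p\times(\ell^2)^{p+1}$ and take the pilot to be zero. Let
$$\psi_j=\mu_j-\langle a,b_j\rangle,\qquad \mathcal M=\Big\{P_\theta:\|a\|^2\le r,\ \sum_j\|b_j\|^2\le s\Big\},\qquad \rho^2=nrs.$$
Here $\mu$ is unrestricted, and DML is the block of $Y$ that corresponds to $\mu$. Rate-double-robustness means $\rho\to0$.

For $t>0$, the *average gain* of $T$ is the mean of $-\Delta_n(T;P_\theta)$ when $a$ and all $b_j$ vanish and $\mu\sim\mathrm N(0,tI/n)$. Its largest possible value is $1/(1+t)$. For $0\le\gamma\le1/(1+t)$, define
$$\omega_\gamma=\frac{\gamma}{1+\sqrt{1-(1+t)\gamma}},\qquad e(t,\gamma)=\frac{\sqrt{\gamma^2+4t\omega_\gamma^2}-\gamma}{2}.$$

**Theorem 2.**

*(i) Fix $p\ge3$ and $0<\gamma<1-2/p$. Among estimators with $\Delta_n\le-\gamma$ at $\theta=0$, the least price on $\mathcal M$ is of exact order $\rho^p$ as $\rho\to0$. The constants depend only on $p$ and $\gamma$.*

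*(ii) Fix $t>0$ and $0<\gamma\le1/(1+t)$, and let $\rho^2/p\to\infty$. Every estimator with average gain at least $\gamma-o(1)$ has price at least $e(t,\gamma)-o(1)$. If also $p\to\infty$, this bound is attained.*

*In the latter regime, the positive-part James–Stein rule $\{1-p/(n|\hat\psi_{1,n}|^2)\}_+\hat\psi_{1,n}$ has limiting average gain $1/(1+t)$ for every $t$, and limiting price $1/3$. No estimator with that gain at $t=2$ has a smaller limiting price.*

**Remark 3.** For small $\rho$, the ordinary James–Stein rule has price at least of order $\rho^2$, as one sees at $\sqrt n|\mu|=(p-2)/\rho$. It is therefore suboptimal for every $p\ge3$. The optimal order is attained by a rule whose displacement decays like $d^{1-p}$ instead of $1/d$.

Trading average against worst-case performance goes back to Hodges and Lehmann (1952) and Efron and Morris (1972). Bickel (1984) studies such a trade-off when an unbiased estimator is also available. Here the benchmark itself has an unidentified bias.

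## 3 Integral Functionals of a Conditional Law

We observe $n$ independent copies of $O=(X,W)$. The covariate $X\in[0,1]^d$ has unknown density $f$. The response $W$ takes finitely many values and has conditional probability vector $\theta(x)$.

Fix a small $\tau>0$, and let $\mathcal S$ be the set of probability vectors with all entries at least $\tau$. The model $\mathcal P$ requires $\tau\le f\le1/\tau$ and $\theta(x)\in\mathcal S$. Nuisance errors are measured in $L^2(f)$.

A sequence of laws is *interior* if these bounds hold with a fixed $\tau'>\tau$. **In Sections 3 and 4, the gain in Definition 1 must occur along an interior sequence.** This excludes gains that come from knowing the numerical value of $\tau$. We assume that the entries of $\hat\theta$ are also bounded below by a constant larger than $\tau$.

Let
$$\psi(P)=\int F(x,\theta(x))f(x)\,dx\in\mathbb R^p,$$
where $F$ is measurable, twice continuously differentiable in its second argument, and bounded together with these derivatives. DML is the sample mean of
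$$\phi_{\hat\theta}(x,w)=F(x,\hat\theta(x))+\dot F(x,\hat\theta(x))\{\delta_w-\hat\theta(x)\},$$
where $\delta_w$ is the point mass at $w$. Its bias is $-\int D(x,\theta(x))f(x)\,dx$, with
$$D(x,t)=F(x,t)-F(x,\hat\theta(x))-\dot F(x,\hat\theta(x))\{t-\hat\theta(x)\}.$$

**Assumption 1.** The covariance of $\phi_{\hat\theta}(O)$ is nonsingular at some law in $\mathcal P$.

Density ratios in $\mathcal P$ are bounded, so the covariance is then uniformly nonsingular. The next lemma says that fine-scale variation in $X$ acts like an unmeasured confounder.

**Lemma 2.** *Let $P=(f,\theta)\in\mathcal P$, and let $\theta=\sum_i\lambda_i\theta^i$ be a finite convex combination with $P^i=(f,\theta^i)\in\mathcal P$. Let $\mathcal M$ be an SA model. Suppose that the $\lambda$-average over $i$ of each squared nuisance error is strictly below its bound in $\mathcal M$. Then $\sum_i\lambda_i\mathsf{bias}_{P^i}$ is a hidden bias at $P$ in $\mathcal M$. The hidden biases obtained in this way form a convex set.*

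**Theorem 3.** *Under Assumption 1, the following hold.*

*(i) DML is admissible at unknown rates if every one-signed contrast is unbiased and $\dim N\le2$.*

*(ii) DML is inadmissible at unknown rates if $\dim N\ge3$, or if for some $c\notin N$ the function $c^\top F(x,\cdot)$ is convex for almost every $x$. The dominating estimator can be chosen safe on all of $\mathcal P$.*

*(iii) If $F(x,\cdot)$ is quadratic for every $x$, the condition in (i) is necessary and sufficient.*

For scalar functionals of this kind, LMR's sign restriction therefore cannot be dropped. For vector functionals with no nonzero one-signed contrast, DML is admissible however large $p$ is.

## 4 Expected Conditional Covariances and Average Treatment Effects

Keep the model $\mathcal P$ of Section 3, with $W=(A,Y)\in\{0,1\}\times\{0,1\}^p$. Let $a(x)=E(A\mid X=x)$. We consider two targets.

* **ECC.** Here $b(x)=E(Y\mid X=x)$ and $\psi=E\,\mathsf{cov}(A,Y\mid X)$. DML averages $(A-\hat a)(Y-\hat b)$ and has bias $E[(a-\hat a)(b-\hat b)]$.

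* **ATE.** Here $b=(b_0,b_1)$, with $b_z(x)=E(Y\mid A=z,X=x)$, and $\psi=E(b_1-b_0)$. DML averages
$$\hat b_1-\hat b_0+\frac{A(Y-\hat b_1)}{\hat a}-\frac{(1-A)(Y-\hat b_0)}{1-\hat a}$$
and has bias $E\big[(a-\hat a)\{(b_1-\hat b_1)/\hat a+(b_0-\hat b_0)/(1-\hat a)\}\big]$.

We assume that $\hat a$ takes values in $[\tau,1-\tau]$ and that the entries of $\hat b$ lie in $[0,1]$. The summands are then bounded. Their covariances are uniformly nonsingular, because the conditional covariance of $Y$ given $(X,A)$ is. Let
$$\mathcal M(r,s)=\{P\in\mathcal P:E(a-\hat a)^2\le r,\ E|b-\hat b|^2\le s\}.$$
Put $\kappa_0=1/2$ for the ECC and $\kappa_0=\tau^2/12$ for the ATE.

**Lemma 3.** *Fix $0<\kappa<\kappa_0$ and $\tau'>\tau$. There is $c_0>0$ such that the following holds for all sufficiently small $r,s>0$. At every $P\in\mathcal M(\kappa r,\kappa s)$ that satisfies the bounds of $\mathcal P$ with $\tau'$, every $B$ with $|B|\le c_0\sqrt{rs}$ is a hidden bias in $\mathcal M(r,s)$.*

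In the next theorem the competitor may know the radii.

**Theorem 4.** *Let $r_n,s_n\to0$. For either target, the following hold.*

*(i) Suppose $nr_ns_n\to0$ and $p\ge3$. For any prescribed sequence $P_n\in\mathcal M(r_n,s_n)$, some estimator is safe on $\mathcal M(r_n,s_n)$ and gains along $P_n$.*

*(ii) Suppose $\liminf nr_ns_n>0$, and let $p\ge1$ and $0<\kappa<\kappa_0$. If $T_n$ is safe on $\mathcal M(r_n,s_n)$, then along every interior sequence $P_n\in\mathcal M(\kappa r_n,\kappa s_n)$ it does not gain, and*
$$\sqrt n\,E_{P_n}|T_n-\hat\psi_{1,n}|\to0.$$

*In particular, DML is admissible at unknown rates for every $p$.*

For $p\ge3$ and laws in the inner part of the model, this reverses the role of LMR's threshold. In the monotone bias class, their gain appears when rate-double-robustness fails. Here a gain is available when rate-double-robustness is assumed, and is lost once a bias of order $n^{-1/2}$ is allowed.

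## 5 Concluding Remarks

For the integral functionals studied here, a competitor that does not know the nuisance rates needs either a one-signed contrast with nonzero bias or three linearly independent unbiased contrasts. Vectors of ECCs or ATEs have neither. Higher-order corrections and empirical Bayes shrinkage may still be worthwhile for these targets, but a nonvanishing gain from either carries a nonvanishing price.

Theorem 4 makes no claim about gains in the outer part of an SA model whose radii are known exactly. Sections 3 and 4 use finitely valued responses, and their proofs need the covariate density to be unknown, whereas LMR take it to be uniform. The dominating estimators built from curvature in Theorems 1 and 3 are shown to gain only at sufficiently slowly vanishing radii. The exact prices in Theorem 2 are proved for the Gaussian model only.

## Appendix A. Proofs of the Main Theorems

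The inadmissibility statements use Lemmas 4 and 5 of Appendix B.

### A.1 Proof of Theorem 1

*Sufficiency.* Assume (a) and (b), and set $V=N^\perp$. For each nonzero $c\in V$, Weyl's criterion and passage to a subsequence give $w\in\mathcal W$ with $c^\top w>0$. Since $\mathcal W\subset V$ is convex, the separation theorem shows that it contains a ball in $V$ about zero, of some radius $\rho_0>0$.

Let $\theta_n=\hat\theta+h_n$ with $h_n\to0$. Choose $t_n\to0$ with $t_n^2\gg\|h_n\|^2+n^{-1/2}$, and put $\mathcal M_n=\mathcal P_{\rm SA}(\hat\theta,4t_n^2)$. Tilting replaces $h_n$ by $h=h_n+L^*\eta/\sqrt n$. Uniformly over bounded $\eta$, we have $\|h\|=o(t_n)$ and $|q(h)|=o(t_n^2)$, and $q(h)\in V$.

By Lemma 1, every point of $-q(h)-t_n^2\mathcal W$ is a hidden bias in $\mathcal M_n$. For large $n$, this set contains the centered ball in $V$ of radius $\rho_0t_n^2/2\ge n^{-1/2}$. Theorem 0 excludes a gain along $\theta_n$.

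*Necessity.* If (b) fails, apply Lemma 4 on $\mathcal P_{\rm AL}$ with $P_n^\circ=P_{\hat\theta}$.

If (a) fails, choose a unit vector $c$ such that $H_c\ne0$ has essential spectrum in $[0,\infty)$. Its negative part is then compact. If its positive part is zero, then $H_c$ is compact and we replace $c$ by $-c$. We may thus assume that the negative part is compact and that $\lambda=\langle e,H_ce\rangle>0$ for some unit vector $e$.

On bounded sets, $c^\top q$ is a continuous convex function minus a weakly continuous one, so it is weakly lower semicontinuous. On such sets the weak topology is that of coordinatewise convergence. Write $\Pi_k$ for the projection onto the first $k$ coordinates. For each $0<t\le\sqrt{R^*}$ there are therefore $k$ and $\delta>0$ such that
$$\|h\|^2\le R^*,\quad|\Pi_k(h-te)|\le2\delta\quad\Longrightarrow\quad c^\top q(h)\ge3\lambda t^2/4.$$

Lemma 5 with $S=\Pi_kY$ gives an estimator that is safe on $\mathcal P_{\rm AL}$ and has $\Delta_n\to-\lambda^2/|q(e)|^2$ at $\hat\theta+te$. This limit does not depend on $t$. Letting $t=t_n$ decrease to zero slowly enough preserves both safety and the gain. ∎

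### A.2 Proof of Theorem 2

Write $U=\sqrt n\,\hat\psi_{1,n}\sim\mathrm N(\eta,I)$, where $\eta=\sqrt n\mu$. The tilts of the law at $\theta=0$ are the laws at $(\eta/\sqrt n,0,\dots,0)$.

At each of these laws, every $B$ with $|B|\le\sqrt{rs}$ is a hidden bias. To see this, apply Lemma 1 with $a=\sqrt r\,e_k$ and $b_j=B_je_k/\sqrt r$ for orthonormal $e_k$. Thus (1) holds for all $\eta$ and all $|\beta|\le\rho$. Conversely, every law in $\mathcal M$ has $|\sqrt n\,\mathsf{bias}_P|\le\rho$.

*Part (i), lower bound.* Take $V=\mathbb R^p$ and $v=p$, and let $R\to\infty$ in (3). For $\rho\le1$,
$$\int e^{-\rho|\eta|}E_\eta|g|^2\,d\eta\le C_p\,\epsilon\rho^{-p}.$$
By (4), $(E_0|g|)^2\le C_p'\epsilon\rho^{-p}$. Choose $K$ so that the last term of (5) has magnitude at most $\gamma/2$. A gain of $\gamma$ then forces $E_0|g|\ge c_{p,\gamma}>0$, so $\epsilon\gtrsim\rho^p$.

*Part (i), upper bound.* For $\delta>0$ let
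$$h(d)=\frac{p-2}{d+\delta d^{p-1}},\qquad\zeta(z)=\min(e^z,2),\qquad g(U)=-\zeta(\rho|U|)\,h(|U|)\frac U{|U|},$$
and take $T=\hat\psi_{1,n}+g(U)/\sqrt n$. Direct differentiation gives $h'+(p-1)h/d=h^2$. Hence $\operatorname{div}g=-\zeta h^2-\rho\zeta'h$, and
$$|g|^2+2\operatorname{div}g+2\rho|g|=-\zeta(2-\zeta)h^2+2\rho(\zeta-\zeta')h.$$

The first term on the right is nonpositive. The second vanishes for $|U|<(\log2)/\rho$, and elsewhere is at most
$$\frac{4(p-2)}{\delta(\log2)^{p-1}}\,\rho^p.$$
Stein's identity applies because the singularity of $\nabla g$ at zero is $O(|U|^{-2})$ and $p\ge3$. It shows that $n\{\mathsf{mse}(T)-\mathsf{mse}(\hat\psi_{1,n})\}$ is at most the mean of $|g|^2+2\operatorname{div}g+2\rho|g|$. The price is therefore $O(\rho^p)$.

At $\theta=0$ we have $-p\Delta_n\ge E[\zeta(2-\zeta)h^2]$, which tends to $Eh^2$ as $\rho\to0$. As $\delta\downarrow0$,
$$Eh^2\uparrow(p-2)^2E|U|^{-2}=p-2.$$
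So a small fixed $\delta$ gives a gain of at least $\gamma$ for all small $\rho$.

*Part (ii), lower bound.* We use the eigenvalue identity
$$\sup_{z\ge0}\frac{-\gamma+2Az}{1+z^2}=\frac{\sqrt{\gamma^2+4A^2}-\gamma}2\qquad(A\ge0).\tag{6}$$
Note that $\omega_\gamma$ is the smaller root of $2\omega-(1+t)\omega^2=\gamma$. Since $\omega_\gamma/\gamma$ increases with $\gamma$, so does $e(t,\gamma)$.

We may assume that the price $\epsilon$ is bounded. Then (1) with $\beta=0$ gives $E_\eta|g|^2=O(p)$ uniformly in $\eta$. Let $E$ now include $\eta\sim\mathrm N(0,tI)$, and set $\omega=-E\langle g,U\rangle/\{p(1+t)\}$. The posterior mean of $\eta$ is $tU/(1+t)$. Together with Cauchy–Schwarz, this gives
$$E\langle g,U-\eta\rangle=-p\omega,\qquad E\langle g,\eta\rangle=-pt\omega,\qquad E|g|^2\ge p(1+t)\omega^2.$$
The average gain $\bar\gamma$ is thus at most $2\omega-(1+t)\omega^2$, which implies $\omega\ge\omega_{\bar\gamma}$.

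Fix $\lambda>0$ and average (1) with $\beta=-\lambda\eta\,\mathbb 1\{\lambda|\eta|\le\rho\}$. We have
$$E\big[|\eta|^2\mathbb 1\{\lambda|\eta|>\rho\}\big]\le\lambda^2E|\eta|^4/\rho^2=o(p),$$
so the indicator changes $E\langle\beta,g\rangle$ by only $o(p)$. Consequently
$$\epsilon(1+\lambda^2t)\ge-\bar\gamma+2\lambda t\,\omega_{\bar\gamma}-o(1).$$
Along any subsequence on which $\bar\gamma\to\gamma'\ge\gamma$, optimize over $\lambda$ using (6). This gives $\liminf\epsilon\ge e(t,\gamma')\ge e(t,\gamma)$.

*Part (ii), attainment.* Consider first the linear rule $g=-\omega U$, with $\omega\ge0$, at a law with $|\eta|^2=pt'$ and scaled bias $\beta$. Its scaled risk is $p(1-\omega)^2+|\beta-\omega\eta|^2$. By (6), its $\Delta_n$ is at most
$$\Phi(t',\omega)=\frac{\sqrt{\Gamma^2+4t'\omega^2}-\Gamma}2,\qquad\Gamma=2\omega-(1+t')\omega^2,$$
and it equals $-\Gamma$ when $\beta=0$.

Now let $S=|U|^2/p$, which has mean $m=1+t'$ and variance at most $4m/p$. Suppose a function $w$ satisfies
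$$|w(x)-w(m)|\le C\,\frac{|x-m|}{\max(x,m)}\qquad(x\ge0,\ m\ge1).\tag{7}$$
Then $E|\{w(S)-w(m)\}U|^2\le C^2p\,E(S-m)^2/m\le4C^2$. Since the scaled risk of DML is at least $p$, the values of $(1+\Delta_n)^{1/2}$ for $g=-w(S)U$ and for $g=-w(m)U$ differ by at most $2C/\sqrt p$, uniformly over $\mathcal M$.

Every compactly supported Lipschitz $w$ satisfies (7). Choose one with values in $[0,\omega_\gamma]$, supported near $1+t$, with $w(1+t)=\omega_\gamma$. Since $|\eta|^2/p\to t$ under the prior, its average gain tends to $\gamma$. Its limiting price is at most $\sup_{t'}\Phi(t',w(1+t'))$. As the support shrinks, this bound tends to
$$\max_{0\le\omega\le\omega_\gamma}\Phi(t,\omega)=e(t,\gamma).$$
Shrinking the support slowly proves attainment.

Finally, $w(x)=\min(1,1/x)$ satisfies (7) and gives the stated James–Stein rule. Its limiting average gain is $1/(1+t)$. Its limiting price is at most
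$$\sup_{t'\ge0}\frac{\sqrt{1+4t'}-1}{2(1+t')}=\frac13=e(2,1/3).$$
The lower bound at $t=2$ completes the proof. ∎

### A.3 Proof of Theorem 3

*Part (i).* Set $V=N^\perp$. If $V=\{0\}$, the bias vanishes identically and zero is a hidden bias at every law of the model, so Theorem 0 applies. Assume $V\ne\{0\}$.

For a unit vector $c\in V$, some law has $c^\top\mathsf{bias}_P>0$. By continuity in $t$ and separability of $\mathcal S$, there are $t\in\mathcal S$ and a set of positive measure on which $c^\top D(x,t)$ is bounded above by a negative constant. Since $D$ is bounded, the same holds for nearby $c$. By compactness, there are $\kappa>0$ and finitely many pairs $(t_j,E_j)$, with each $E_j$ of positive measure, such that every unit $c\in V$ satisfies
$$c^\top D(x,t_j)\le-\kappa\ \text{ on }E_j\quad\text{for some }j.\tag{8}$$
Let $\theta^j$ equal $t_j$ on $E_j$ and $\hat\theta$ elsewhere.

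Take an interior sequence with $\|\theta_n-\hat\theta\|\to0$. Choose $\alpha=\alpha_n\to0$ with $\alpha\gg\|\theta_n-\hat\theta\|+n^{-1/2}$. A bounded tilt multiplies the density of one observation by $1+O(n^{-1/2})$. The tilted law $(f,\theta)$ is therefore interior, and $\|\theta-\hat\theta\|=o(\alpha)$.

Write $\theta=\alpha\theta^j+(1-\alpha)\tilde\theta^j$. Then $\tilde\theta^j-\theta=O(\alpha)$ uniformly in $x$. For large $n$, $\tilde\theta^j$ thus takes values in $\mathcal S$, and $\|\tilde\theta^j-\hat\theta\|=O(\alpha)$. The averaged squared error is at most $2\alpha+O(\alpha^2)<3\alpha$. Lemma 2 gives, in $\mathcal P_{\rm SA}(\hat\theta,3\alpha)$, the hidden biases
$$B_j=-\alpha\int_{E_j}D(x,t_j)f(x)\,dx+O(\alpha^2)\in V$$
and all their convex combinations.

By (8) and $f\ge\tau$, there is a constant $c_1>0$ with $\max_jc^\top B_j\ge c_1\alpha$ for every unit $c\in V$ and all large $n$. The convex hull of the $B_j$ therefore contains the centered ball in $V$ of radius $c_1\alpha\ge n^{-1/2}$. Theorem 0 applies.

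*Part (ii).* If $\dim N\ge3$, apply Lemma 4 at the law with $f=1$ and $\theta=\hat\theta$.

In the convex case, take $|c|=1$. Then $c^\top D\ge0$. Since $c\notin N$, there are $t$ in the relative interior of $\mathcal S$, a constant $\kappa>0$, and a set $E$ of positive measure on which $c^\top D(x,t)\ge\kappa$. For $E'\subset E$ of positive measure, let $P^\circ$ have $f=1$ and conditional law $\theta^\circ$ equal to $t$ on $E'$ and $\hat\theta$ elsewhere.

Let $S$ be the sample mean of $c^\top(\phi_{\theta^\circ}-\phi_{\hat\theta})$. Convexity gives $E_PS\le-c^\top\mathsf{bias}_P$ for all $P$, with equality at $P^\circ$. Lemma 5 thus applies with $\delta=E_{P^\circ}S/8$. The limiting gain is at least $\kappa^2/\sup|D|^2$, whatever $E'$ is. Let the measure of $E'$ tend to zero slowly.

*Part (iii).* Suppose $c\notin N$ is one-signed, say $c^\top\mathsf{bias}_P\le0$ for all $P$. Laws that differ from the pilot only on a chosen set show that $c^\top D(x,\cdot)\ge0$ for almost every $x$. This function is a quadratic form centered at an interior point of $\mathcal S$, so it is convex. Part (ii) applies. ∎

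### A.4 Proof of Theorem 4

By Cauchy–Schwarz, the bias on $\mathcal M(r_n,s_n)$ is $O(\sqrt{r_ns_n})$. Part (i) is therefore Lemma 4 with $N'=\mathbb R^p$.

In part (ii), the assumptions imply $nr_n\to\infty$ and $ns_n\to\infty$. A bounded tilt changes the nuisance functions by $O(n^{-1/2})$, and changes $f$ by a factor $1+O(n^{-1/2})$. For any $\kappa'\in(\kappa,\kappa_0)$, the tilted laws are thus eventually interior and lie in $\mathcal M(\kappa'r_n,\kappa's_n)$. Lemma 3 verifies the hidden-bias hypothesis of Theorem 0 with $V=\mathbb R^p$.

For the last claim, take any interior sequence with vanishing nuisance errors. Choose $r_n=s_n\to0$ so slowly that $nr_n^2\ge1$ and the sequence lies in $\mathcal M(\kappa r_n,\kappa s_n)$, and apply (ii). ∎

## Appendix B. Two Dominating Estimators

Both lemmas apply in the settings of Theorems 1, 3 and 4. There the covariance of $\sqrt n\,\hat\psi_{1,n}$ has eigenvalues bounded away from zero and infinity. The first lemma is a uniform form of the usual asymptotic Stein effect.

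**Lemma 4.** *Let $N'$ be a subspace of dimension $k\ge3$ with $\sup_{P\in\mathcal M_n}|\Pi_{N'}\mathsf{bias}_P|=o(n^{-1/2})$. Let $P_n^\circ\in\mathcal M_n$ have bias $O(n^{-1/2})$. Then some $T_n$ is safe on $\mathcal M_n$ and has $\limsup\Delta_n(T_n;P_n^\circ)<0$.*

*Proof.* Work in $N'$ and put $U=\sqrt n\,\Pi_{N'}\{\hat\psi_{1,n}-\psi(P_n^\circ)\}$. Let $\hat\Sigma$ be the known covariance of $U$ in the Gaussian model, and the sample covariance of the projected summands otherwise. Set $y=\hat\Sigma^{-1}U$, with $y=0$ if $\hat\Sigma$ is singular, and
$$g=-\frac{y}{1+|y|^2},\qquad T_n=\hat\psi_{1,n}+g/\sqrt n.$$
Since $|g|\le1$, uniformly over $\mathcal M_n$,
$$n\{\mathsf{mse}(T_n)-\mathsf{mse}(\hat\psi_{1,n})\}=E\{|g|^2+2\langle g,U-EU\rangle\}+o(1).$$

Take any sequence of laws. Pass to a subsequence along which the covariance of $U$ converges, and $EU$ either converges or diverges in norm. If it diverges, then $g\to0$ in probability and the display tends to zero. If it converges, the central limit theorem, consistency of $\hat\Sigma$ and uniform integrability give the corresponding Gaussian limit. By Stein's identity this limit is
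$$E\{|g|^2+2\operatorname{div}_yg\}\le-(2k-5)\,E\frac1{1+|y|^2}<0.$$
This proves safety. Along $P_n^\circ$ we have $EU\to0$ and $n\,\mathsf{mse}(\hat\psi_{1,n})=O(1)$, so the gain is bounded away from zero. ∎

**Lemma 5.** *Let $\mathcal M$ be a fixed model with bounded bias. Let $|c|=1$, and let $P^\circ\in\mathcal M$ satisfy $m=-c^\top\mathsf{bias}_{P^\circ}>0$. Let $S$ be a finite block of $Y$ in the Gaussian model, or the sample mean of a bounded function otherwise. Suppose that for some $\delta>0$ and all $P\in\mathcal M$,*
$$|E_PS-E_{P^\circ}S|\le2\delta\quad\Longrightarrow\quad-c^\top\mathsf{bias}_P\ge3m/4.$$
*Then $T_n=\hat\psi_{1,n}+mc\,\mathbb 1\{|S-E_{P^\circ}S|\le\delta\}$ is safe on $\mathcal M$, and $\Delta_n(T_n;P^\circ)\to-m^2/|\mathsf{bias}_{P^\circ}|^2$.*

*Proof.* Let $I$ be the indicator and $\xi=c^\top(\hat\psi_{1,n}-E_P\hat\psi_{1,n})$. The difference in mean squared errors is
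$$E_P\big[I\{m^2+2m\,c^\top\mathsf{bias}_P+2m\xi\}\big].$$
If $|E_PS-E_{P^\circ}S|\le2\delta$, this is at most $E_P(2m\xi-m^2/2)_+$, which is exponentially small by a Gaussian or Hoeffding bound. Otherwise $P(I=1)$ is exponentially small, and by Cauchy–Schwarz so is the difference. Both bounds are uniform in $P$, and $\mathsf{mse}_P(\hat\psi_{1,n})\gtrsim1/n$. This proves safety.

Under $P^\circ$ we have $I\to1$ in probability, so the difference tends to $-m^2$. ∎

## Appendix C. Proofs of Lemmas in the Main Text

### C.1 Proof of Lemma 1

(i) Weakly convergent sequences are bounded, so the likelihood ratios $dP_{\theta+e_k}/dP_\theta$ have bounded second moments $e^{n\|e_k\|^2}$. Each coordinate of $e_k$ tends to zero, so expectations of bounded functions of finitely many coordinates converge. Such functions are dense in $L^2(P_\theta)$, and hence the probabilities of all events converge.

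The covariance of DML is constant, and its mean converges because $Le_k\to0$. Finally, $q(h+e_k)\to q(h)+w$ because the cross terms vanish.

(ii) Clearly $\mathcal W\subset N^\perp$. Let $e_k$ and $e_k'$ give limits $w$ and $w'$. Pass to a subsequence of $e_k'$ such that $\langle e_k,e_k'\rangle\to0$ and $\langle H_je_k,e_k'\rangle\to0$ for every $j$. For $\lambda\in[0,1]$, the sequence $\sqrt\lambda\,e_k+\sqrt{1-\lambda}\,e_k'$ is weakly null and its norms have limit superior at most one. It gives the limit $\lambda w+(1-\lambda)w'$. ∎

### C.2 Proof of Lemma 2

Partition $[0,1)$ into intervals $I_i$ of lengths $\lambda_i$. Let $P^{(k)}$ have covariate density $f$, and conditional law $\theta^i(x)$ wherever the fractional part of $kx_1$ lies in $I_i$. The indicator of this last set converges weak-* in $L^\infty$ to the constant $\lambda_i$.

It follows that the bias and each squared nuisance error converge to their $\lambda$-averages. In particular, $P^{(k)}\in\mathcal M$ for large $k$.

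The densities of $P^{(k)}$ are uniformly bounded and converge weak-* to that of $P$. Their $n$-fold products therefore converge against products of integrable functions, and hence, by density, against all integrable functions. This gives convergence for all events and for the moments of the bounded statistic $\hat\psi_{1,n}$.

A mixture of two decompositions that satisfy the hypotheses again satisfies them, which proves convexity. ∎

### C.3 Proof of Lemma 3

We apply Lemma 2 to $\theta=(\theta^++\theta^-)/2$. For small $r$ and $s$, the conditional laws below take values in $\mathcal S$, because $\tau'>\tau$. We suppress $x$ throughout.

*ECC.* For $\alpha=\sqrt{r/2}$ and $\xi\in\mathbb R^p$ with $|\xi|^2\le s/2$, put
$$\theta^\pm(z,y)=\theta(z,y)\pm2^{-p}\Big\{\alpha(2z-1)+\sum_j\xi_j(2y_j-1)\Big\}.$$
Then $a^\pm=a\pm\alpha$ and $b^\pm=b\pm\xi$. The averaged squared errors are at most $(\kappa+\frac12)r<r$ and $(\kappa+\frac12)s<s$.

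The averaged bias is $\mathsf{bias}_P+\alpha\xi$. As $\xi$ varies, it covers the ball of radius $\sqrt{rs}/2$ about $\mathsf{bias}_P$. Since $|\mathsf{bias}_P|\le\kappa\sqrt{rs}$, we may take $c_0=\frac12-\kappa$.

*ATE.* For $\alpha=\sqrt r/2\le\tau/2$ and $|\xi|\le\tau\sqrt s/4$, put
$$\theta^\pm(1,y)=\frac{a\pm\alpha}a\,\theta(1,y)\pm2^{1-p}\sum_j\xi_j(2y_j-1),\qquad\theta^\pm(0,y)=\frac{1-a\mp\alpha}{1-a}\,\theta(0,y).$$
Then $a^\pm=a\pm\alpha$, $b_0^\pm=b_0$ and $b_1^\pm=b_1\pm\xi/(a\pm\alpha)$. The nuisance errors have norms at most $(\sqrt\kappa+\frac12)\sqrt r<\sqrt r$ and $(\sqrt\kappa+\frac12)\sqrt s<\sqrt s$.

The mean of DML is linear in the law, so its average over the two signs is unchanged. The averaged bias is therefore
$$\mathsf{bias}_P+\alpha\xi\,E\frac1{a^2-\alpha^2}.$$
The expectation is at least one, so these vectors cover the ball of radius $\tau\sqrt{rs}/8$ about $\mathsf{bias}_P$. By Cauchy–Schwarz, $|\mathsf{bias}_P|\le\sqrt2\,\kappa\sqrt{rs}/\tau$. We may thus take $c_0=\tau/8-\sqrt2\,\kappa/\tau$, which is positive because $\kappa<\tau^2/12$. ∎
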